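# LGQ(λ): Options can be learned off-policy at every temporal resolution if and only if they are online learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Maei and Sutton proposed GQ(λ) as a step toward an agent that follows one fixed behavior, acts on a fine time scale, and learns the consequences of many options that it never executes. In this paper we determine when such an agent exists. The world is arbitrary and partially observed. We assume only that the influence of an action is at most proportional to its duration, as in controlled jump processes and diffusions. We prove that a class of options can be learned from one fixed behavior, with a number of episodes that stays bounded as the time step shrinks, if and only if the class is online learnable. For deterministic options this means finite Littlestone dimension $d$. The behavior is explicit, and it yields a gradient temporal-difference algorithm, LGQ(λ), whose importance weights are bounded uniformly in the time step. For every deterministic class we find the exponent with which the sample complexity grows with the duration of the options. For two actions we show that the minimax error after $n$ episodes is $n^{-1/(2d)}$, up to logarithms. Two neighboring versions of the problem are characterized by the VC dimension and by the margin.

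## Introduction

An agent can execute one course of action at a time, but it needs to know the consequences of a great many. Off-policy learning of option-conditional predictions is meant to supply this knowledge (Maei and Sutton, 2010; Sutton et al., 2011). Maei and Sutton argued that eligibility traces are indispensable here, since on a fine time scale a cause and its effect are many steps apart.

These two aims conflict. Suppose that the option is deterministic and that the behavior tosses a coin between two actions. The GQ(λ) trace is erased at every disagreement, so it survives $H$ steps with probability $2^{-H}$. Halving the time step squares this probability, although the world and the question have not changed. The traces of Munos et al. (2016) are cut in the same way. Almost-sure convergence theorems (Mahadevan et al., 2026) do not address the difficulty, because they hold the time step fixed.

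Several remedies are known. Guo et al. (2017) shorten the product of importance ratios when the behavior and the target are built from options. Rowland et al. (2020) replace the product by a conditional expectation, which must itself be learned. Farias et al. (2022) accept a bias that is small when actions have little effect. For observed diffusions there are guarantees based on value-function approximation (Mou, 2026; Blanchet et al., 2026). In arbitrary partially observed worlds, Kearns et al. (2000) evaluate every policy in a class of finite VC dimension, at a cost exponential in $H$. Jia et al. (2023) study which policy classes are tractable for a given $H$. These results do not say which classes of options can be learned at all time steps, or how the agent should behave in order to learn them.

In this paper we answer both questions. The cost can be made independent of the time step exactly under the following conditions, stated here for deterministic options.

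| Behavior | Influence of actions | Necessary and sufficient condition |
|---|---|---|
| Fixed in advance | Bounded rate | Finite Littlestone dimension |
| Adapted between episodes | Bounded rate | Finite VC dimension |
| Either | Bounded total (two actions) | Positive margin |

The first line is the main result. The Littlestone dimension also matters for adaptive agents: the cost is polynomial in the duration of the options if it is finite, and at least exponential otherwise. We assume no realizability, observability or state coverage.

Our behavior runs an online learner for the class and occasionally gives it a random correction. With probability bounded away from zero, the corrections are those that a slow teacher of any given option would have made. The resulting lag is short in physical time, so the world barely notices it. Guessing the mistakes of the algorithm of Littlestone (1988) is an idea of Ben-David et al. (2009), extended to real values by Rakhlin et al. (2015). Alon et al. (2021) and Block et al. (2021) randomized it to obtain covers whose size does not depend on the sequence length. Our contribution is to turn this device into a behavior policy, to prove that no fixed behavior and estimator can handle any further class, and to find the rates.

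We first describe the setting, the algorithm and the objectives. We then derive the algorithm, characterize the learnable classes and determine their sample complexity. We end with a convergence theorem under linear function approximation.

## Notation and background

A *world* is a finite Markov decision process with transition law $P(\cdot\mid s,a)$, a start distribution and a finite action set $\mathcal A$. An episode has $H$ ticks, $t=0,\dots,H-1$. The agent sees only an observation $x_t=x(s_t)$ in a countable set $\mathcal X$. At the end it receives an outcome $Z\in[0,1]$, whose law is determined by the state sequence.

An option policy $\pi$ gives probabilities $\pi(x,a)$. We write $\pi(x)$ for the distribution, or for the action if $\pi$ is deterministic. The question to be answered is the value of $\mathbb E_\pi Z$. A termination condition is included by letting $Z$ be the outcome at termination. The class of options of interest is $\Pi$.

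Let $h(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. It is jointly convex and at most the total variation distance TV. The *influence* of the action in state $s$ is

$$\iota(s)=\max_{a,a'}h\big(P(\cdot\mid s,a),P(\cdot\mid s,a')\big).$$

For $K\ge1$, a world is *$K$-steady* if $\iota(s)\le K/H$ for all $s$. It is *$K$-bursty* if $\sum_t\iota(s_t)\le K$ along every possible state sequence.

Every world is $H$-steady. If actions control bounded jump rates, or a bounded drift under nondegenerate Gaussian noise, then $\iota$ is at most proportional to the length of a tick. Quantizing the next state preserves this bound. In such worlds $K$ is proportional to the physical duration of an episode, and it stays fixed as $H\to\infty$.

Consider a complete binary tree whose nodes are labeled by triples $(x,a^*,y)\in\mathcal X\times\mathcal A\times[0,1]$. A sign sequence $\sigma$ selects a path, whose node $(x_t,a_t^*,y_t)$ depends on $\sigma_0,\dots,\sigma_{t-1}$. A set $U\subseteq\Pi$ *$\alpha$-shatters* the tree if, for each $\sigma$, some $\pi_\sigma\in U$ satisfies

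$$\sigma_t\big(\pi_\sigma(x_t,a_t^*)-y_t\big)\ge\alpha\quad\text{for all }t. \tag{1}$$

Let $d_\alpha(U)$ be the greatest depth of such a tree, with $d_\alpha(\emptyset)=-1$. This is the sequential fat-shattering dimension, and its finiteness for all $\alpha>0$ is the standard criterion of online learnability (Rakhlin et al., 2015). Allowing only labels that depend on the depth alone gives the ordinary fat-shattering dimension $v_\alpha\le d_\alpha$. For deterministic classes and $\alpha\le1/2$, these are the Littlestone and VC dimensions of the graphs of the policies.

A deterministic class with $\mathcal A=\{\pm1\}$ *has a margin* if there are $\gamma>0$ and unit vectors $u_\pi,\psi_x$ in a Hilbert space with $\pi(x)\langle u_\pi,\psi_x\rangle\ge\gamma$ for all $\pi,x$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## The LGQ(λ) algorithm

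Choose a tolerance $\delta\in(0,1)$. Put $\alpha=\delta/(2|\mathcal A|)$, and suppose that $d_\alpha(\Pi)\le d$ with $1\le d<\infty$.

For nonempty $U\subseteq\Pi$ and an observation $x$, define

$$y_a=\sup\big\{y: d_\alpha(\{\pi\in U:\pi(x,a)\ge y\})=d_\alpha(U)\big\}.$$

The *children* of $U$ at $x$ are the $2|\mathcal A|$ sets

$$\{\pi\in U:\pi(x,a)\ge y_a+\alpha\},\qquad\{\pi\in U:\pi(x,a)\le y_a-3\alpha\}. \tag{2}$$

The *suggestion* $p(U,x)$ is $\pi^\circ(x)$, where $\pi^\circ$ is a fixed member of $U$ that lies in no child. If there is none, any member is used. The empty set has empty children and a uniform suggestion.

An *edit* replaces $U$ by one of its children or resets it to $\Pi$. There are $M=2|\mathcal A|+1$ edits. Set

$$q_0=\frac{d}{H+d},\qquad q=\frac{d}{\delta H+d}.$$

**Behavior.** The behavior $b$ starts each episode with memory $U=\Pi$. At each tick it repeatedly tosses a coin with probability $q_0$ of heads. On each head it makes a uniformly random edit. On the first tail it draws $a_t$ from $p(U,x_t)$.

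**Ratios.** For a target $\pi\in\Pi$, call $(U,x)$ *wrong* if $\pi\notin U$ or $\mathrm{TV}(\pi(x),p(U,x))>\delta$. At a wrong pair, the *right edit* is the reset if $\pi\notin U$, and otherwise the first child containing $\pi$. Lemma 1 shows that such a child exists. At other pairs no edit is right. If tick $t$ has $j\ge0$ edits, all of them right, put

$$\rho_t=\Big(\frac{Mq}{q_0}\Big)^j\,\frac{1-q\,\mathbb 1\{\text{the final pair is wrong}\}}{1-q_0}. \tag{3}$$

Otherwise put $\rho_t=0$. The Monte Carlo answer for $\pi$ is the average of $\rho_0\cdots\rho_{H-1}Z$ over episodes.

**Temporal-difference updates.** As in GQ(λ), take features $\phi_t=\phi(s_t,a_t)$, rewards $r_{t+1}=r(s_t,a_t)$, and outcome, termination and trace functions $z,\beta,\lambda$ of the state. We set $\lambda_t=0$ at episode boundaries. Write

$$\bar\phi_t=\sum_a\pi(x_t,a)\phi(s_t,a),\quad \zeta_t=r_t+\beta_tz_t,\quad \ell_t=(1-\beta_t)\lambda_t,\quad\kappa_t=(1-\beta_t)(1-\lambda_t).$$

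With sums over the ticks of episode $k$, the updates are

$$e_t=\phi_t+\ell_t\rho_te_{t-1}, \tag{4}$$

$$\Delta_k(\theta)=\frac1H\sum_t\Big[(\zeta_{t+1}+\kappa_{t+1}\theta^\top\bar\phi_{t+1})e_t-(\theta^\top\phi_t)\phi_t\Big], \tag{5}$$

$$w_{k+1}=\mathrm{Proj}_1\big[w_k+\eta\,\Delta_k(\theta_k)\big], \tag{6}$$

$$\theta_{k+1}=\mathrm{Proj}_B\Big[\theta_k+\frac\eta H\sum_t\big((w_k^\top\phi_t)\phi_t-\kappa_{t+1}(w_k^\top e_t)\bar\phi_{t+1}\big)\Big]. \tag{7}$$

Here $\eta$ is a step size, $\mathrm{Proj}_B$ projects on the Euclidean ball of radius $B\ge1$, and both weight vectors start at zero. We call this lazy GQ(λ), or LGQ(λ). The behavior is shared by all options. Each option needs one bit to record whether $\pi\in U$, and work per tick that is linear in the number of features.

## Objectives

A learner knows $\Pi,H,K$ and an accuracy $\varepsilon\in(0,1)$. It collects $n$ episodes, each from the start distribution, and may record its own random choices. An option $\pi\in\Pi$ is then named. The learner *succeeds* if its answer is within $\varepsilon$ of $\mathbb E_\pi Z$ with probability at least $3/4$.

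A *fixed* learner runs the same behavior independently in every episode. That behavior may be randomized and may use memory within an episode. An *adaptive* learner may use everything that it has seen. There is no restriction on how either computes its answers.

For each $H$, take the least $n$ with which some fixed learner succeeds for all $K$-steady worlds and all $\pi\in\Pi$. Let $n_{\rm fix}(K,\varepsilon)$ be the **supremum over $H$** of this number. Define $n_{\rm ad}$ likewise for adaptive learners, and $n_{\rm burst}$ for adaptive learners in $K$-bursty worlds.

For the temporal-difference updates we consider a continuing stream, in which each episode starts where the last one ended. Let $\mu$ be a stationary distribution of the episode start states under $b$. The λ-return from tick $i$ and the objective function are

$$g_i=\sum_{t\ge i}\ell_{i+1}\cdots\ell_t\,(\zeta_{t+1}+\kappa_{t+1}\theta^\top\bar\phi_{t+1}),\qquad J(\theta)=\Big\|\frac1H\sum_{i=0}^{H-1}\mathbb E\big[(g_i-\theta^\top\phi_i)\phi_i\big]\Big\|. \tag{8}$$

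In the $i$th term the episode starts from $\mu$, follows $b$ through $a_i$, and follows $\pi$ afterward. The zeros of $J$ are the off-policy TD(λ) fixed points sought by GQ(λ).

## Derivation of LGQ(λ): lazy imitation

The *imitator* of $\pi$ uses the same memory as $b$. At a wrong pair it makes the right edit with probability $q$ and then reconsiders. In every other case it acts on the suggestion. Thus (3) is the likelihood ratio of the imitator to the behavior. We show that products of these ratios are bounded, and that the imitator has nearly the same effect on the world as $\pi$.

**Lemma 1.** *Progress of edits. Each child of a nonempty $U$ has smaller dimension $d_\alpha$ than $U$. If $\pi\in U$ lies in no child at $x$, then $\mathrm{TV}(\pi(x),p(U,x))\le\delta$.*

*Proof.* The first set in (2) has smaller dimension by the definition of $y_a$. The set $\{\pi\in U:\pi(x,a)\ge y_a-\alpha\}$ has full dimension. If the second set in (2) also had full dimension, we could join their shattered trees under the root $(x,a,y_a-2\alpha)$ and exceed $d_\alpha(U)$.

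Two members outside all children differ by less than $4\alpha$ in each coordinate. Their distance is therefore at most $2|\mathcal A|\alpha=\delta$. □

The next lemma is a form of an inequality of Kabanov et al. (1986). We include a proof.

**Lemma 2.** *Brief disagreements are harmless. Let a policy draw $a_t$ from a distribution $p_t$ determined by $x_0,\dots,x_t$ and an independent seed $\omega$. The total variation distance between its state sequence and that of $\pi$ is at most*

$$\Big(10\,\mathbb E\sum_t\iota(s_t)\,\mathrm{TV}(\pi(x_t),p_t)\Big)^{1/2},$$

*where the states in the expectation are generated by $\pi$, independently of $\omega$.*

*Proof.* By Jensen's inequality we may fix $\omega$. Let $P_t,Q_t$ be the next-state laws under $\pi(x_t)$ and $p_t$. Coupling the two actions and using convexity gives

$$h_t:=h(P_t,Q_t)\le\iota(s_t)\,\mathrm{TV}(\pi(x_t),p_t).$$

Put $Y_t=\sqrt{Q_t(s_{t+1})/P_t(s_{t+1})}$. Given the past, under $\pi$, we have $\mathbb E Y_t=1-h_t$ and $\mathbb E(Y_t-1)^2\le2h_t$.

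The function $f(u)=(1-u)_+^2$ satisfies, for $u,Y\ge0$,

$$f(uY)\le f(u)+uf'(u)(Y-1)+(Y-1)^2.$$

For $u\le1$ this holds because $f'$ is 2-Lipschitz. For $u>1$ it holds because $f(uY)\le f(Y)$. Also $-1/2\le uf'(u)\le0$.

Applying this at each tick to the running product, we find that $R=\prod_tY_t$ satisfies $\mathbb Ef(R)\le\frac52\mathbb E\sum_th_t$. The total variation distance is $\mathbb E(1-R^2)_+\le2\sqrt{\mathbb Ef(R)}$. □

**Theorem 1.** *Bounded weights and small bias. For every $H$ and every $\pi\in\Pi$:*

1. *Every product of consecutive ratios in an episode is at most $G=e^d(M/\delta)^{d+1}$. A product that begins at $t=0$ is at most $(eM/\delta)^d$.*
2. *From any initial memory, the imitator satisfies $\sum_t\mathrm{TV}(\pi(x_t),p_t)\le T$ on every sequence of at most $H$ observations, where $T$ depends only on its coins and $\mathbb ET\le3\delta H$.*
3. *In every $K$-steady world, $|\mathbb E_b[\rho_0\cdots\rho_{H-1}Z]-\mathbb E_\pi Z|\le\sqrt{30K\delta}$.*

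*Proof.* In a sequence of right edits, only the first can be a reset, since $\pi\in U$ afterward. Each other edit lowers the dimension, which stays nonnegative. So there are at most $d+1$ edits, and at most $d$ if initially $U=\Pi$. Part 1 follows from $1\le q/q_0\le1/\delta$ and $(1-q_0)^{-H}\le e^d$.

Draw the imitator's $q$-coins in advance and use them in order. It acts at a wrong pair only when a coin fails. After $d+1$ successes no pair is wrong, since a further right edit is impossible. The expected number of failures before then is $(d+1)(1-q)/q\le2\delta H$. Every other tick contributes at most $\delta$. This proves part 2.

Part 3 follows from part 2, Lemma 2 and the change of measure from $b$ to the imitator. □

The full product of ratios has mean one, so its second moment is at most $(eM/\delta)^d$. Chebyshev's inequality gives

$$n_{\rm fix}(K,\varepsilon)\le\Big\lceil\frac{16}{\varepsilon^2}\Big(\frac{eM}{\delta}\Big)^d\Big\rceil,\qquad\delta=\frac{\varepsilon^2}{120K}. \tag{9}$$

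## Learnable classes of options

Most of our lower bounds use the following test.

**Lemma 3.** *Information needed for success. Consider three worlds that differ only in a binary outcome. Given the learner's experience before it is revealed, let its means be $\frac12+f$, $\frac12-f$ and $\frac12$, where $f$ is a function of the episode's actions and $|f|\le\frac14$. Call the third world null. If $\mathbb E_\pi f>\varepsilon$ and a learner succeeds for $\pi$ in the first two worlds, then*

$$\mathbb E_{\rm null}\sum_{k=1}^nf_k^2\ge\frac1{24},$$

*where $f_k$ is the value of $f$ in episode $k$.*

*Proof.* Comparing the answer with $1/2$ shows that the first two data laws have total variation distance at least $1/2$. One of them is therefore at distance at least $1/4$ from the null law. By Pinsker's inequality and the chain rule,

$$\frac18\le\mathbb E_{\rm null}\sum_k-\frac12\log(1-4f_k^2)\le3\,\mathbb E_{\rm null}\sum_kf_k^2.\qquad□$$

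**Theorem 2.** *Characterization of learnability at every resolution.*

*(a) $n_{\rm fix}(K,\varepsilon)$ is finite for all $K,\varepsilon$ if and only if $d_\alpha(\Pi)$ is finite for all $\alpha>0$.*

*(b) $n_{\rm ad}(K,\varepsilon)$ is finite for all $K,\varepsilon$ if and only if $v_\alpha(\Pi)$ is finite for all $\alpha>0$.*

*(c) For a deterministic class with two actions, $n_{\rm burst}(K,\varepsilon)$ is finite for all $K,\varepsilon$ if and only if $\Pi$ has a margin. A fixed learner then suffices.*

*Under the conditions of (a) and (b), the respective learners can make all answers $\varepsilon$-accurate simultaneously, with probability at least $3/4$ and with $n$ independent of $H$.*

*Proof.* **Necessity in (a) and (b).** Take an $\alpha$-shattered tree of depth $H$. For each $\sigma$, build a world that displays the observations along path $\sigma$, whatever the actions. The world holds a hidden register, initially zero. At tick $t$, with probability $1/H$, it overwrites the register with $\sigma_t(\mathbb 1\{a_t=a_t^*\}-y_t)/4$. The outcome has mean $1/2$ plus or minus the final register.

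These worlds are 1-steady and have the form required by Lemma 3, with

$$f=\frac14\sum_t\nu_t\,\sigma_t\big(\mathbb 1\{a_t=a_t^*\}-y_t\big),\qquad\nu_t=\frac1H\Big(1-\frac1H\Big)^{H-1-t}.$$

Since $\sum_t\nu_t>1/2$, condition (1) gives $\mathbb E_{\pi_\sigma}f>\alpha/8$.

Now draw $\sigma$ uniformly. Within an episode of a fixed behavior, $\sigma_t$ is independent of the earlier signs and of $a_0,\dots,a_t$. The terms of $f$ are thus orthogonal, and $\mathbb Ef^2\le1/(16H)$. Averaging Lemma 3 over $\sigma$ gives $n\ge2H/3$.

If the labels depend only on depth, then all data in the null world are independent of $\sigma$. The same calculation then applies to adaptive learners. Hence

$$n_{\rm fix}(1,\alpha/8)\ge\tfrac23d_\alpha(\Pi),\qquad n_{\rm ad}(1,\alpha/8)\ge\tfrac23v_\alpha(\Pi).$$

**Sufficiency in (a)** is (9).

**Sufficiency in (b), and simultaneous accuracy.** Let $D$ be the law of the observation at a uniformly random tick, under uniformly random actions. Put $\mathrm{dist}(\pi,\pi')=\mathbb E_{x\sim D}\mathrm{TV}(\pi(x),\pi'(x))$.

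The one-tick likelihood ratio $R$ of the next state under $\pi$, relative to uniform actions, is at most $|\mathcal A|$. Therefore, given the past,

$$\mathbb E(R-1)^2\le4|\mathcal A|\,\mathbb E(\sqrt R-1)^2\le8|\mathcal A|K/H.$$

The likelihood ratio of the whole state sequence thus has second moment at most $e^{8|\mathcal A|K}$. Lemma 2 and the Cauchy–Schwarz inequality give

$$|\mathbb E_\pi Z-\mathbb E_{\pi'}Z|^2\le10K\,e^{4|\mathcal A|K}\,\mathrm{dist}(\pi,\pi')^{1/2}.$$

Choose $\nu>0$ so that distance at most $2\nu$ makes the values differ by at most $\varepsilon/2$.

A class of $[0,1]$-valued functions with finite fat-shattering dimension at all scales obeys the uniform law of large numbers, uniformly over distributions (Alon et al., 1997). Apply this to each class $\{\pi(\cdot,a)\}$. By symmetrization and contraction, the same law holds for the functions $\frac12\sum_a|\pi(x,a)-\pi'(x,a)|$. So $m$ draws from $D$, one per episode, estimate all distances within $\nu$ with probability at least $7/8$. Here $m$ does not depend on the world or on $H$.

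Rounding the $m|\mathcal A|$ sampled action probabilities partitions $\Pi$ into a bounded number of cells of empirical diameter at most $\nu$. It remains to evaluate one representative of each cell within $\varepsilon/2$. An adaptive learner does this by executing each representative.

Under the condition of (a), a fixed learner tosses a coin before each episode to choose between uniform actions and $b$. It forms the cells from episodes of the first kind. It evaluates the representatives from those of the second kind, using Theorem 1, Chebyshev's inequality and a union bound. All sample sizes are independent of $H$.

**Sufficiency in (c).** At the start of each episode, draw $m$ independent centered Gaussian processes $\xi_i$ with covariance $\langle\cdot,\cdot\rangle$, and $m$ fair signs $\sigma_i$. At $x$, play the sign of $\sum_i\sigma_i\xi_i(\psi_x)$. For the target $\pi$, give the episode weight $2^m$ if $\sigma_i=\mathrm{sign}\,\xi_i(u_\pi)$ for all $i$, and weight zero otherwise.

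Under the weighted law, the variables $\pi(x)\sigma_i\xi_i(\psi_x)$ are independent, with mean at least $\gamma/2$ and variance at most one. The action at any given $x$ is therefore wrong with probability at most $4/(m\gamma^2)$. By Lemma 2 the bias in a $K$-bursty world is at most $(40K/(m\gamma^2))^{1/2}$. Taking $m$ large proves the claim.

**Necessity in (c).** Let $n=n_{\rm burst}(1,1/4)$ be finite, and take a finite $\mathcal X'\subseteq\mathcal X$. For $x\in\mathcal X'$, consider the world that displays all of $\mathcal X'$ in a fixed order and sets $Z=1$ exactly when the action at $x$ is $+1$. This world is 1-bursty.

The learner's data are determined by its seed $\omega$ and its string of outcomes $o(\omega,x)\in\{0,1\}^n$. Let $S_\pi(\omega,o)=\pm1$ according as its answer for $\pi$ exceeds $1/2$ or not. Success implies

$$\pi(x)\,\mathbb E_\omega\sum_oS_\pi(\omega,o)\,\mathbb 1\{o=o(\omega,x)\}\ge\tfrac12.$$

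The expectation is an inner product of vectors with norms $2^{n/2}$ and $1$. So $\Pi$ has margin $2^{-n/2-1}$ on every finite $\mathcal X'$.

Gram matrices of unit vectors have entries in $[-1,1]$. Positive semidefiniteness and the margin inequalities are families of closed conditions, each on finitely many entries. Compactness gives one Gram matrix for all of $\Pi\cup\mathcal X$. □

Part (c) uses the link between margins and communication (Linial and Shraibman, 2009). The gap between (a) and (b) parallels the gap between private learning without and with public data (Alon et al., 2019).

For example, options that threshold a single rational feature have infinite Littlestone dimension. No fixed behavior can learn them at all resolutions, and this already rules out the greedy policies of linear action values. In contrast, consider two-action logistic policies with weights of norm at most $L$ and features of norm at most one. The logistic function is $\frac14$-Lipschitz, so averaging (1) over $\sigma$ on the logit scale gives $4\alpha m\le L\sqrt m$ for a tree of depth $m$. These options are learnable, with a bound independent of the number of features.

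## Sample complexity

In this section $\Pi$ is deterministic, with Littlestone dimension $d\ge1$. A suggestion that is within $\delta<1$ of $\pi(x)$ now equals $\pi(x)$.

Consider $|\mathcal A|$-ary trees of depth $m$ whose nodes are labeled by observations. Each policy follows its actions to one leaf. Let $\Gamma(U,m)$ be the largest number of leaves reached by members of $U$ in any such tree, and put $\Gamma(m)=\Gamma(\Pi,m)$. For two actions this is the tree shatter function studied by Bhaskar (2021). It counts action sequences, whereas the spanning capacity of Jia et al. (2023) counts state–action pairs.

**Theorem 3.** *The cost of every deterministic class. For $\varepsilon\le1/8$,*

$$\frac{\Gamma(\lfloor K\rfloor)}{96\,\varepsilon^2}\le n_{\rm ad}(K,\varepsilon)\le n_{\rm fix}(K,\varepsilon)\le\Big\lceil\frac{16}{\varepsilon^2}\,\Gamma\big(\lceil320\,dK/\varepsilon^2\rceil\big)\Big\rceil, \tag{10}$$

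*where the last inequality assumes $d<\infty$. If $d=\infty$, then $n_{\rm ad}\ge2^{\lfloor K\rfloor}/(96\varepsilon^2)$. If $d<\infty$, then for both $n=n_{\rm ad}$ and $n=n_{\rm fix}$,*

$$\limsup_{K\to\infty}\frac{\log n(K,\varepsilon)}{\log K}=\limsup_{m\to\infty}\frac{\log\Gamma(m)}{\log m}\le d.$$

*Proof.* For the lower bound, use a maximizing tree of depth $H=\lfloor K\rfloor$ as the world. It is $K$-steady. When every outcome is a fair coin, some leaf reached by $\Pi$ has at most $n/\Gamma(H)$ expected visits. Apply Lemma 3 with $f=2\varepsilon$ at that leaf and $f=0$ elsewhere.

For the upper bound, put $\delta=\varepsilon^2/(160K)$ and $m=\lceil2d/\delta\rceil$. Before each episode, select every tick independently with probability $q'=\min\{1,d/(\delta H)\}$. Let $N$ be the number selected. Chebyshev's inequality gives $\Pr(N>m)\le\delta$.

Start with $U=\Pi$, and write $U_{x,a}=\{\pi\in U:\pi(x)=a\}$. At unselected ticks, follow the suggestion. At a selected tick, with $j$ selected ticks left including this one, play $a$ with probability proportional to $\Gamma(U_{x,a},j-1)$ and replace $U$ by $U_{x,a}$. This is a sequential form of the code of Shtarkov (1987).

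The imitator of $\pi$ instead plays $\pi(x)$ at the selected ticks. Since $\sum_a\Gamma(U_{x,a},j-1)\le\Gamma(U,j)$, its likelihood ratio $W$ is bounded by a telescoping product equal to $\Gamma(N)$. So $W\mathbb 1\{N\le m\}$ has second moment at most $\Gamma(m)$.

If the suggestion differs from $\pi(x)$, then $U_{x,\pi(x)}$ is contained in a child of $U$, by Lemma 1. At most $d$ such ticks can therefore be selected. On any fixed observation sequence, the expected number of unselected ones is at most $d(1-q')/q'\le\delta H$. By Lemma 2, the estimate $W\mathbb 1\{N\le m\}Z$ has bias at most $\sqrt{10K\delta}+\delta\le\varepsilon/2$. Chebyshev's inequality completes (10).

If $d=\infty$, shattered trees give $\Gamma(m)\ge2^m$. If $d<\infty$, restrict $U$ at every tick. A leaf is then determined by at most $d$ departures from the suggestion, so $\Gamma(m)\le(1+m|\mathcal A|)^d$. The remaining claims follow from (10). □

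Thus, for a class of finite dimension, adapting the behavior never improves the exponent of $K$. We next find the dependence on $\varepsilon$. The bound (9) is not optimal here, and improving it takes a further idea.

**Theorem 4.** *The minimax rate. Let $|\mathcal A|=2$, $1\le d<\infty$ and $\varepsilon\le1/40$. Every deterministic class of dimension at most $d$ satisfies*

$$n_{\rm fix}(K,\varepsilon)\le C^d\big(K+\log(1/\varepsilon)\big)^2K^{d-1}\varepsilon^{-2d}.$$

*There is such a class, independent of $K$ and $\varepsilon$, with*

$$n_{\rm ad}(K,\varepsilon)\ge400^{-d}K^{d-1}\varepsilon^{-2d}.$$

*Proof.* **Lower bound.** Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_p^d$ over all primes $p$. For each affine hyperplane $L$ in one of them, let $\pi_L$ play $+1$ on $L$ and $-1$ elsewhere. Predicting $+1$ exactly on the affine hull of the earlier positive examples makes at most $d$ mistakes. The class therefore has dimension at most $d$.

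Choose a prime $p$ between $K/(400\varepsilon^2)$ and $K/(200\varepsilon^2)$, so that $p\ge4K$. Put $H=p^d$ and $r=\sqrt{K/H}$. The world displays the points $x_t$ of $\mathbb F_p^d$ in a fixed order. At each tick it stores a hidden sign $Y_t$ with mean $ra_t$. The influence is $1-\sqrt{1-r^2}\le K/H$. Define

$$u_t=\sqrt{p/H}\,\big(\mathbb 1\{x_t\in L\}-1/p\big),\qquad\Phi=\prod_t\Big(\cos(ru_t)+\mathrm i\,Y_t\frac{\sin(ru_t)}r\Big).$$

Since $\sum_tu_t^2\le1$, we have $|\Phi|^2\le\prod_t(1+u_t^2)\le e$. Let the outcome have mean $\frac12\pm\frac18\operatorname{Im}\Phi$. Averaging over the hidden signs gives

$$f=\tfrac18\sin\Big(r\sum_ta_tu_t\Big).$$

Under $\pi_L$, the argument of the sine is $2(1-1/p)\sqrt{K/p}\le1$. Hence $f\ge\sqrt{K/p}/10>\varepsilon$.

A uniformly random affine function has pairwise independent uniform values, and it is nonconstant with probability at least $1/2$. So for a uniformly random hyperplane and any fixed actions,

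$$\mathbb E_L\Big(\sum_ta_tu_t\Big)^2\le2. \tag{11}$$

The null world does not depend on $L$, and (11) gives $\mathbb E_Lf^2\le K/(32p^d)$. Lemma 3 yields $n\ge p^d/K$, as required.

**Upper bound.** Run $b$ with $\delta=\varepsilon^2/(480K)$, but stop editing as soon as $U$ has dimension at most one. The imitator makes at most $d-1$ edits before then. The likelihood ratio $W_1$ of this first phase is at most $e^d(5/\delta)^{d-1}$.

In the second phase, the members of $U$ that depart from the suggestion at $x$ all take the same action. They lie in one child, of dimension at most zero, so there is at most one of them. Call it the *owner* of $x$. At the start of the episode, mark every policy independently with probability $u$; the marks can be drawn as needed. In the second phase the behavior departs from the suggestion exactly when the observation has a marked owner.

Let $F(u)$ be the expected outcome when the first phase follows the imitator of $\pi$, and $\pi$ is marked. At $u=0$ the second phase follows $\pi$ exactly. The proof of Theorem 1 therefore gives $|F(0)-\mathbb E_\pi Z|\le\varepsilon/4$. For small $u$ the behavior rarely marks $\pi$, so we will extrapolate to $0$ from larger values.

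We first bound $F$ at complex arguments. Fix the imitator's coins, and take $u=1/2$ as the reference law. Only finitely many policies other than $\pi$ can be owners in a finite world. Code their marks as fair signs $\sigma_i$. Each transition probability involves at most one sign, so the signs are independent given the states so far. Let $m_i$ be their conditional means. At the end of the episode, with $v=2u-1$,

$$F(u)=\mathbb E_{1/2}\Big[Z\prod_i(1+vm_i)\Big]. \tag{12}$$

This is a polynomial identity.

At each tick at most one $m_i$ changes, by a martingale increment. Let $P,Q$ be the two possible transition laws, and let $\varpi=(1+m_i)/2$. The conditional variance of the increment is

$$4\varpi^2(1-\varpi)^2\sum\frac{(P-Q)^2}{\varpi P+(1-\varpi)Q}\le\sum\frac{(P-Q)^2}{P+Q}\le4h(P,Q)\le\frac{4K}H.$$

For complex $|v|\le3$ and $y\in[-1,1]$, we have

$$|1+vy|\le\Psi(y):=\exp\big(y\operatorname{Re}v+|v|^2y^2/2\big).$$

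On this interval $\sup|\Psi''|/\inf\Psi\le C$. By Taylor's theorem, each tick multiplies the expectation of $\prod_i\Psi(m_i)$ by at most $1+CK/H$. The product starts at one. So (12), averaged over the coins, gives $|F|\le e^{CK}$ for $|v|\le3$.

By Cauchy's estimate, $F$ is within $e^{CK}3^{-k}$ of a polynomial of degree $k$ on $[0,1]$. Choose $2\le k\le C(K+\log(1/\varepsilon))$ to make this at most $\varepsilon/40$. The extremal property of Chebyshev polynomials shows that every polynomial $R$ of degree at most $k$ satisfies

$$|R(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\max_{[k^{-2},1]}|R|\le9\max_{[k^{-2},1]}|R|.$$

By finite-dimensional duality, there are finitely many nodes $u_j\in[k^{-2},1]$ and coefficients $c_j$ such that $R(0)=\sum_jc_jR(u_j)$ for all these polynomials and $S=\sum_j|c_j|\le9$. Hence $|F(0)-\sum_jc_jF(u_j)|\le\varepsilon/4$.

Let the behavior choose $u=u_j$ with probability $|c_j|/S$. Give the episode the weight

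$$W=W_1\,S\,\mathrm{sign}(c_j)\,\mathbb 1\{\pi\text{ is marked}\}/u_j.$$

Then $\mathbb E[WZ]=\sum_jc_jF(u_j)$, which is within $\varepsilon/2$ of $\mathbb E_\pi Z$. Also $\mathbb EW^2\le81k^2e^d(5/\delta)^{d-1}$. Chebyshev's inequality finishes the proof. □

The hyperplanes also separate conditions (a) and (c) of Theorem 2. Inequality (11) remains true, as a bound on the squared norm, with unit vectors $\psi_{x_t}$ in place of $a_t$. A margin $\gamma$ would make that norm at least $\gamma\sqrt{H/p}$. This forces $\gamma^2\le2p^{1-d}$ for every prime $p$, which is impossible when $d\ge2$.

## Convergence of LGQ(λ)

We return to the continuing stream, and again allow stochastic options. Maei and Sutton assume that their traces have bounded second moments. Here Theorem 1 supplies the bound that is needed, uniformly in $H$. We measure mixing in episodes, by

$$\tau=1+\max_s\sum_{k\ge0}\mathrm{TV}\big(\text{law of }s_{kH}\text{ given }s_0=s,\ \mu\big).$$

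The proof follows the saddle-point analysis of gradient TD by Liu et al. (2015).

**Theorem 5.** *Convergence at every resolution. Suppose that the world is $K$-steady, $\tau<\infty$, $\|\phi\|\le1$, $|z|\le1$ and $|r|\le1/H$. Run (4)–(7) for $n$ episodes with $\eta=1/(G\sqrt n)$, where $G$ is as in Theorem 1. For every $\pi\in\Pi$ and all functions $\beta,\lambda$, the average iterate $\bar\theta$ satisfies*

$$\mathbb EJ(\bar\theta)\le\min_{\|\theta\|\le B}J(\theta)+CB\sqrt{K\delta}+\frac{CB^2G\tau}{\sqrt n}.$$

*Proof.* Expanding (4) in (5) and exchanging the sums gives the forward view

$$\Delta_k(\theta)=\frac1H\sum_i(g_i^\rho-\theta^\top\phi_i)\phi_i.$$

Here $g_i^\rho$ is the return in (8) with its $t$th term multiplied by $\rho_{i+1}\cdots\rho_t$. Since $\beta_t+\kappa_t=1-\ell_t$, and $\ell$ vanishes at the boundary,

$$\sum_{t\ge i}\ell_{i+1}\cdots\ell_t(\beta_{t+1}+\kappa_{t+1})=1. \tag{13}$$

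Write $\Delta_k(\theta)=D_k\tilde\theta$, with $\tilde\theta=(1,\theta)$. By (13) and Theorem 1, the matrix $D_k$ has Frobenius norm at most $4G$. Let $\bar D$ be its stationary mean.

Given the history through $a_i$, the mean of $g_i^\rho$ is the mean of $g_i$ under the imitator. Replace each reward after the first by its $\pi$-average in the same state. By Theorem 1(2), this changes the mean by at most $6\delta$. The return is now a function of the states, bounded by $2B$ when $\|\theta\|\le B$. Lemma 2 then gives

$$\big|\,\|\bar D\tilde\theta\|-J(\theta)\big|\le6\delta+4B\sqrt{30K\delta}\le CB\sqrt{K\delta}. \tag{14}$$

Updates (6) and (7) are projected gradient ascent and descent on $w^\top D_k\tilde\theta$. On a convex set of diameter $R$, projected online gradient descent has regret at most $R^2/(2\eta)$ plus $\eta/2$ times the sum of the squared gradient norms (Zinkevich, 2003). Adding the two regrets gives, for all $\|w\|\le1$ and $\|\theta\|\le B$,

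$$\sum_k\big(w^\top D_k\tilde\theta_k-w_k^\top D_k\tilde\theta\big)\le CB^2G\sqrt n. \tag{15}$$

To replace $D_k$ by $\bar D$, put $V(s)=\sum_{k\ge0}\mathbb E[D_k-\bar D\mid s_0=s]$, so that $\|V\|\le CG\tau$. Then

$$D_k-\bar D=N_k+V(s_{kH})-V(s_{(k+1)H}),$$

where $N_k$ is a martingale difference of norm at most $CG\tau$. The iterates are known before episode $k$, and they move by at most $C\eta BG=CB/\sqrt n$ per episode. Orthogonality of the martingale terms and summation by parts give, for fixed $\|\theta\|\le B$,

$$\mathbb E\Big\|\sum_k(D_k-\bar D)\tilde\theta_k\Big\|+\mathbb E\Big|\sum_kw_k^\top(D_k-\bar D)\tilde\theta\Big|\le CB^2G\tau\sqrt n.$$

In (15), take $\theta$ to minimize $J$ on the ball, and take $w$ to be a unit vector along $\bar D(1,\bar\theta)$. Divide by $n$ and apply (14). □

## Conclusion

One fixed behavior can teach an agent about a whole class of options, at a cost independent of the temporal resolution, exactly when the class is online learnable. The behavior randomly edits an online learner, and importance sampling is applied to these rare edits. This keeps the weights in the trace bounded however many ticks separate cause and effect. For deterministic classes, the tree growth function determines the exponent of the duration. With two actions, the minimax error for dimension $d$ is $n^{-1/(2d)}$, up to logarithms.

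The results have limits. The cost is exponential in $d$, which Theorem 4 shows to be unavoidable in the worst case. Computing the children in (2) may be expensive, although for deterministic classes any mistake-bounded learner, such as the perceptron, can take their place in Theorem 1. Our lower bounds use hidden state, and a world that records every action without noise is steady only with $K\ge H$. Sharp rates for stochastic options, and the empirical performance of LGQ(λ), remain open.

## References

Alon, N., Bassily, R., Moran, S. (2019). Limits of private learning with access to public data. In *Advances in Neural Information Processing Systems 32*.

Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM 44*:615–631.

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. In *Symposium on Theory of Computing*.

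Ben-David, S., Pál, D., Shalev-Shwartz, S. (2009). Agnostic online learning. In *Conference on Learning Theory*.

Bhaskar, S. (2021). Thicket density. *Journal of Symbolic Logic 86*.

Blanchet, J., Hao, L., Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Block, A., Dagan, Y., Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. In *Conference on Learning Theory*.

Farias, V. F., Li, A. A., Peng, T., Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.

Guo, Z. D., Thomas, P. S., Brunskill, E. (2017). Using options and covariance testing for long horizon off-policy policy evaluation. arXiv:1703.03453.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? In *Advances in Neural Information Processing Systems 36*.

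Kabanov, Yu. M., Liptser, R. Sh., Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields 71*:19–35.

Kearns, M., Mansour, Y., Ng, A. Y. (2000). Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*.

Linial, N., Shraibman, A. (2009). Learning complexity vs communication complexity. *Combinatorics, Probability and Computing 18*:227–245.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning 2*:285–318.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. In *Uncertainty in Artificial Intelligence*.

Maei, H. R., Sutton, R. S. (2010). GQ(λ): A general gradient algorithm for temporal-difference prediction learning with eligibility traces. In *Third Conference on Artificial General Intelligence*.

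Mahadevan, V., Chen, C., Liu, S. D., Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

Munos, R., Stepleton, T., Harutyunyan, A., Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. In *Advances in Neural Information Processing Systems 29*.

Rakhlin, A., Sridharan, K., Tewari, A. (2015). Online learning via sequential complexities. *Journal of Machine Learning Research 16*:155–186.

Rowland, M., Harutyunyan, A., van Hasselt, H., Borsa, D., Schaul, T., Munos, R., Dabney, W. (2020). Conditional importance sampling for off-policy learning. In *Artificial Intelligence and Statistics*.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission 23*.

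Sutton, R. S., Modayil, J., Delp, M., Degris, T., Pilarski, P. M., White, A., Precup, D. (2011). Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. In *Autonomous Agents and Multiagent Systems*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
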